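# Large GLT sectors in few-body quantum spin systems: an inverse Ackermann threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted Curie–Weiss model is an irreducible tridiagonal matrix of size $N+1$ inside a space of dimension $2^N$. Van de Ven, Khan and Serra-Capizzano showed that it has a nontrivial generalized locally Toeplitz (GLT) symbol. This work determines how much larger such a structure can be. We consider $k$-body Hamiltonians, with no constraint on the range or strength of the interactions, and their sectors: invariant subspaces with a disjointly supported basis on which the Hamiltonian acts without cancellation. Irreducible tridiagonal sectors with the Curie–Weiss symbol can fill a fraction $1-o(1)$ of the space if and only if $k-\alpha(N)\to\infty$, where $\alpha$ is the inverse Ackermann function. For fixed $k\ge7$, the least possible deficit $N-\log_2(\text{dimension})$ lies between two levels of the inverse Ackermann hierarchy, both of index $k+O(1)$. For every fixed $k$, sectors with boundedly many nonzero entries per column and a frequency-dependent scalar symbol fill a vanishing fraction of the space. We close with explicit sizes and open problems.

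## 1 Introduction

The theory of GLT sequences describes a sequence of structured matrices by a function of a space variable $x$ and a frequency $\theta$ [6]. Van de Ven, Khan and Serra-Capizzano [13] applied it to the quantum Curie–Weiss model. On the whole space of $N$ spins, the normalized Hamiltonian has symbol zero. On the symmetric subspace, of dimension $N+1$, it is an irreducible tridiagonal matrix with symbol

$$\kappa^{\rm CW}(x,\theta)=a(x)-2b(x)\cos\theta,\qquad a(x)=-\tfrac{\Gamma}{2}(2x-1)^2,\quad b(x)=B\sqrt{x(1-x)}, \tag{1.1}$$

where we fix $\Gamma,B>0$. They propose looking for GLT structures in other spin models.

The present paper asks how far their second theorem can be extended. On how large a subspace can a $k$-body Hamiltonian have this structure? We work with *sectors* (Definition 1), a class containing the symmetric subspace and every invariant subspace spanned by spin configurations. Let $\alpha_k$ be the inverse of the $k$-th level of the Ackermann hierarchy, and $\alpha$ the inverse Ackermann function. For irreducible tridiagonal sectors and large $N$ we prove the following.

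- For fixed $k\ge7$, the symbol (1.1) occurs in dimension at least $2^{N-3\alpha_{k-5}(N)-6}$. Dimension $2^{N-\alpha_{k+6}(N)+1}$ is impossible, whatever the entries.
- For fixed $s\ge2$, the least $k$ allowing dimension at least $(1-2^{-s})2^N$ differs from $\alpha(N)+s$ by at most $8$.
- The symbol (1.1) occurs in dimension $(1-o(1))2^N$ exactly when $k-\alpha(N)\to\infty$.

The Hamiltonians attaining these bounds are built for the purpose and are not mean-field models.

A tridiagonal sector spanned by configurations is called a clock in Hamiltonian complexity. Local clocks of exponential length are known, at the price of a pointer register of linear size; see for instance [2]. Jordan [7] discusses the trade-off between locality and clock size when each time must be locally recognizable, which we do not require. The closest construction known to us is the counter of Chakraborty, Das, Koucký and Saurabh [3]. It visits $2^N-O(N)$ strings and reads $\log_2N+O(1)$ bits per step, which yields a cyclic sector with $k=\log_2N+O(1)$. Logarithmic depth is necessary for counters given by decision trees [5]. A Hamiltonian tests all its local patterns at once, and at any fixed density below one we reduce $\log_2N$ to $\alpha(N)$.

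Our construction recursively reuses bits already known to vanish. This idea appears in circuit design as conditionally clean ancillae [9]. Our lower bound rests on the polynomial anti-concentration theorems of [10, 11]. Its chain argument is a quantitative analogue, for real polynomials, of Tantau's well-ordering theorem for $k$-CNF formulas [12]. Similar degree-lowering inductions occur in [8], and the way we bound their length is standard [4].

Section 2 collects the tools. Section 3 constructs large sectors, and Section 4 proves the lower bounds. Section 5 gives explicit sizes, and Section 6 contains conclusions and open problems.

## 2 Matrix-sequences, sectors and growth rates

### 2.1 GLT sequences

We use scalar unilevel GLT sequences of size $d_N\to\infty$, with symbols on $[0,1]\times[-\pi,\pi]$. Write $T_d(f)=[\hat f_{i-j}]_{i,j=1}^d$ and $D_d(a)=\operatorname{diag}_i a(i/d)$. We need the following properties [6], numbered as in [13].

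- **GLT 1.** The symbol describes the asymptotic singular value distribution, and also the eigenvalue distribution if the matrices are Hermitian.
- **GLT 2.** For integrable $f$ and continuous $a$, the sequences $T_d(f)$ and $D_d(a)$ have symbols $f(\theta)$ and $a(x)$. A sequence whose spectral norm tends to zero has symbol $0$.
- **GLT 3.** Symbols respect adjoints, linear combinations and products.
- **GLT 6.** If $\{A_N\}_N\sim_{\rm GLT}\kappa$ is Hermitian and $f$ is continuous, then $\{f(A_N)\}_N\sim_{\rm GLT}f(\kappa)$.

In [13, Theorem 3] the restricted Curie–Weiss model is treated in the form

$$C_d=D_d(a)-D_d(b)T_d(e^{\mathrm i\theta})-T_d(e^{-\mathrm i\theta})D_d(b), \tag{2.1}$$

with $d=N+1$. By GLT 2 and GLT 3, its symbol is $\kappa^{\rm CW}$.

### 2.2 Few-body Hamiltonians and their sectors

The standard basis of $(\mathbb C^2)^{\otimes N}$ is indexed by configurations $z\in\{0,1\}^N$. A *$k$-body Hamiltonian* is a Hermitian sum of operators, each acting on at most $k$ spins. Let $z\oplus S$ denote $z$ with the spins in $S$ flipped. Then

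$$H|z\rangle=\sum_{|S|\le k}c_S(z)\,|z\oplus S\rangle, \tag{2.2}$$

where each $c_S$ is a multilinear polynomial of degree at most $k$.

**Definition 1.** A *sector* of $H$, of dimension $d$ and with matrix $A$, is an orthonormal family $v_1,\dots,v_d$ such that:

- the supports $\Omega_j\subset\{0,1\}^N$ of the $v_j$ are pairwise disjoint;
- $Hv_j=\sum_iA_{ij}v_i$ for all $j$;
- there is no cancellation: if $z\in\Omega_j$, $z'\notin\Omega_j$ and $\langle z'|H|z\rangle\ne0$, then $(Hv_j)(z')\ne0$.

The *blocks* are the connected components of the graph joining $i\ne j$ when $A_{ij}\ne0$. The sector is *irreducible* if there is one block. It is *$w$-sparse* if each column of $A$ has at most $w$ nonzero off-diagonal entries.

The third condition is automatic if the $v_j$ are configurations. It is also automatic if the $v_j$ are nonnegative and the off-diagonal entries of $H$ are nonpositive. The restricted Curie–Weiss model is of this second kind, with $v_j$ the uniform superposition of the configurations having $j-1$ ones. It is an irreducible $2$-sparse sector of a $2$-body Hamiltonian.

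**Remark 1.** Some restriction on the basis is necessary. The one-body operator $\sum_i2^i\sigma_3(i)$ has simple spectrum, so it is unitarily similar to an irreducible tridiagonal matrix of size $2^N$. Invariance is necessary too. The cube contains induced paths of positive density [1], and on these $\sum_i\sigma_1(i)$ compresses to $T_d(2\cos\theta)$. Irreducibility prevents us from inflating the dimension by adding idle spins. ∎

### 2.3 The Ackermann hierarchy

With superscripts denoting iteration, put

$$F_0(r)=r+1,\qquad F_{k+1}(r)=F_k^{\,r+1}(r),$$

$$\alpha_k(N)=\min\{r\ge1:F_k(r)\ge N\},\qquad \alpha(N)=\min\{k:F_k(k)\ge N\}.$$

Thus $F_1(r)=2r+1$, $F_2(r)\ge2^r$, and $F_3$ grows like a tower of exponentials. Accordingly $\alpha_2$ grows like $\log N$ and $\alpha_3$ like $\log^*N$. The value $F_k(r)$ is nondecreasing in both variables, $F_k(1)\ge k$, and $F_k^2(r)\le F_{k+1}(r)$ for $r\ge1$.

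### 2.4 Zeros of polynomials on the cube

Let $\mu$ be the uniform probability measure on the cube. We use the standard fact that a nonzero multilinear polynomial of degree at most $t$ is nonzero on a set of measure at least $2^{-t}$. Monomials are *disjoint* if they share no variable.

**Theorem 1** (Meka, Nguyen and Vu [10, Theorem 1.6]). *There is an absolute constant $C_0$ with the following property. Let $P$ be a real multilinear polynomial of degree $t\ge1$ in independent uniform signs. Suppose it has $\nu\ge2$ pairwise disjoint monomials of degree $t$ with coefficients of modulus at least $1$. Then the probability that $P$ lies in a given interval of length $1$ is at most $C_0t^{4/3}\sqrt{\log\nu}\;\nu^{-1/(4t+1)}$.*

We use the following consequence. Suppose that finitely many real multilinear polynomials of degree at most $t$, with $1\le t\le k$, have a common zero set of measure at least $\delta$. If $\nu$ pairwise disjoint monomials of degree $t$ each occur in one of these polynomials, then

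$$\nu\le R(k,\delta):=(Ck^2/\delta)^{10k}, \tag{2.3}$$

with $C\ge1$ absolute.

To see this, take a generic linear combination, so that no monomial cancels. Passing from bits to signs preserves the monomials of top degree, and rescaling makes their coefficients at least $1$ in modulus. Now apply Theorem 1 and the inequality $\log\nu\le(4t+1)\nu^{1/(4t+1)}$.

Fix an absolute integer $r_0\ge2$ such that, for all integers $r\ge r_0$,

$$r^22^rR(r,2^{-r^5})\le2^{r^7},\qquad r+2^{2^{r^7}}\le F_3(r). \tag{2.4}$$

## 3 Spin models with large sectors

### 3.1 A Toeplitz matrix as a sector

We begin with $T_d(2\cos\theta)$, the adjacency matrix of a path.

**Theorem 2.** *In each of the following cases there are a $k$-body Hamiltonian $G$ on $N$ spins, with nonnegative entries, and a set $X$ of $d$ configurations forming a sector with matrix $T_d(2\cos\theta)$.*

*(a) $k\ge6$, $r\ge1$ and $2r+6<N\le F_{k-4}(r)$. Here $d\ge2^{N-2r-6}$.*

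*(b) $s\ge1$, $N>s+8$ and $k=\alpha(N)+s+7$. Here $d\ge(1-2^{-s})2^N$.*

*In both cases, each end of the path can be recognized within $X$ by reading at most $k-2$ spins.*

*Proof.* The reflected Gray code alternates two moves: flip the first bit, and flip the bit following the first $1$. The second move has to scan a string of zeros. We store the position of the scan in the zeros already passed.

**(i) Words recording the position.** For $q\ge0$ and $m\ge1$ we define a finite list $\mathcal C_q(m)=(u_0,u_1,\dots)$ of binary words, with $u_t$ of length $m+t$.

The list $\mathcal C_0(m)$ consists of the single word $0^m$. For $q\ge1$, the list consists of $m$ consecutive groups. Let $e_p\in\{0,1\}^m$ have its only $1$ in position $p$, and let $t_p$ be the number of words preceding group $p$.

- For $p\in\{1,m\}$, group $p$ is the single word $e_p0^{t_p}$.
- For $1<p<m$, group $p$ consists of the words $e_pv$, with $v$ running through $\mathcal C_{q-1}(t_p)$.

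Let $K_t$ be the set of positions of the ones in $u_t$. The following properties hold by induction on $q$.

1. $|K_t|\le q$, and the first and last words each contain at most one $1$.
2. $|K_t\cup K_{t+1}|\le q+2$.
3. If $t'\ne t$, some position of $K_t$ lies within $u_{t'}$ and carries a $0$ there.

Property 1 is immediate, and it gives property 2 for $q=1$. For $q\ge2$, the union has at most $1+(q+1)$ elements within a group, and at most $4$ across two groups. For property 3, let $u_t$ belong to group $p$. If $u_{t'}$ belongs to another group, use position $p$. Otherwise apply the induction hypothesis to the suffixes.

**(ii) Length of the lists.** Let $h_q(m)$ be $m$ plus the number of words in $\mathcal C_q(m)$. Since $t_2=1$ and $t_{p+1}=h_{q-1}(t_p)$ for $1<p<m$,

$$h_0(m)=m+1,\qquad h_q(1)=2,\qquad h_q(m)=m+1+h_{q-1}^{\,m-2}(1)\quad(q\ge1,\ m\ge2). \tag{3.1}$$

Each $h_q$ is increasing, and $h_q(m)\ge2m$ for $q\ge1$. We claim that

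$$h_{q+1}(2r+6)\ge2F_q(r)+6\qquad(q,r\ge0). \tag{3.2}$$

This is clear for $q=0$. Assume it for $q$. Since $h_{q+1}^{\,r+3}(1)\ge2^{r+3}\ge2r+6$, we obtain

$$h_{q+2}(2r+6)\ge h_{q+1}^{\,2r+4}(1)\ge h_{q+1}^{\,r+1}(2r+6)\ge2F_q^{\,r+1}(r)+6,$$

which is (3.2) for $q+1$.

**(iii) The Hamiltonian.** Let $q\ge1$ and $m<N<h_q(m)$, and put $n=N-m$. The words $u_0,\dots,u_n$ then exist. Define

$$X=\{u_ty:\ 0\le t\le n,\ y\in\{0,1\}^{n-t}\}.$$

By property 3, a configuration of $X$ begins with $u_t$ if and only if it has ones throughout $K_t$, and this happens for exactly one $t$. In particular $|X|=2^{n+1}-1$. Consider the following edges.

| Type | Edge | Range | Spins used |
|---|---|---|---|
| A | $u_t0y\leftrightarrow u_{t+1}y$ | $0\le t<n$ | $K_t\cup K_{t+1}\cup\{m+t+1\}$ |
| B | $u_t10y\leftrightarrow u_t11y$ | $0\le t<n-1$ | $K_t\cup\{m+t+1,m+t+2\}$ |
| C | $u_00y\leftrightarrow u_01y$ | | $K_0\cup\{m+1\}$ |

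For each type and each $t$, let $\xi,\xi'$ be the restrictions of the two sides to the spins used. Let $G$ be the sum of the operators $|\xi\rangle\langle\xi'|+|\xi'\rangle\langle\xi|$ acting on those spins. By properties 1 and 2, $G$ is a $(q+3)$-body Hamiltonian.

The two sides of an edge agree outside the spins used. By property 3, a configuration of $X$ matches $\xi$ or $\xi'$ only if it has the corresponding form in the table. Hence $X$ spans an invariant subspace, on which $G$ is the adjacency matrix of these edges.

Every $u_ty$ has one backward edge, of type A if $t>0$ and of type C if $t=0$. It also has one forward edge, of type A if $y$ begins with $0$ and of type B if $y$ begins with $1$. The only exceptions are $u_n$ and $u_{n-1}1$, which have no forward edge.

Edges of type A connect $u_ty$ to $u_00^ty$. Types B and C therefore perform the two Gray code moves on the last $n$ bits of the configurations beginning with $u_0$. These moves connect $\{0,1\}^n$: if the first $j$ bits can be set freely, set them to $0^{j-1}1$ and flip bit $j+1$. So the graph is connected, and it is a path. Its two ends are recognized by at most $q+1$ spins.

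For (a), take $q=k-3$ and $m=2r+6$. Then $N<h_q(m)$ by (3.2).

**(iv) Density close to one.** Take $m=8$ and $q=\alpha(N)+2$. By (3.2),

$$h_q(8)>F_{\alpha(N)+1}(1)=F_{\alpha(N)}\big(F_{\alpha(N)}(1)\big)\ge N.$$

Apply (iii) on $N-s$ spins. Prefix $0^s$ to all configurations and to all terms of types A and B.

Now list all words of length $s+9$ that do not begin with $0^s$. Put $0^su_00$ before the list and $0^su_01$ after it. Replace the term of type C by the terms $|\xi\rangle\langle\xi'|+|\xi'\rangle\langle\xi|$ on the first $s+9$ spins, for consecutive words $\xi,\xi'$ of this list.

This subdivides every edge of type C. Each configuration not beginning with $0^s$ is inserted into exactly one such edge. We obtain an invariant path with the same ends and at least $(1-2^{-s})2^N$ vertices. Since $\alpha(N)\ge2$, its terms involve at most $s+\max\{q+3,9\}\le\alpha(N)+s+7$ spins. Its ends are recognized by $s+q+1\le k-2$ spins. ∎

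### 3.2 The Curie–Weiss symbol on a large sector

**Theorem 3.** *In each of the following cases there are, for all large $N$, $k_N$-body Hamiltonians on $N$ spins with sectors of dimension $d_N$ whose matrices $A_N$ are irreducible and tridiagonal, and satisfy*

$$\|A_N-C_{d_N}\|\to0,\qquad\{A_N\}_N\sim_{{\rm GLT},\sigma,\lambda}\kappa^{\rm CW}.$$

*(a) $k_N=k\ge7$ is fixed. Here $d_N\ge2^{N-3\alpha_{k-5}(N)-6}$.*

*(b) $k_N-\alpha(N)\to\infty$. Here $d_N/2^N\to1$.*

*Proof.* Let $G$ be a $k'$-body Hamiltonian from Theorem 2 on $N-\rho$ spins. Let $\Pi_0,\Pi_1$ be diagonal projections, each on at most $k'-2$ spins, which select the first and the last vertex within $X$.

On the other $\rho$ spins choose distinct words $\omega_1,\dots,\omega_M$. Choose Hermitian operators $P_j$ and $V_j$ which act on their span as $|\omega_j\rangle\langle\omega_j|$ and $|\omega_j\rangle\langle\omega_{j+1}|+|\omega_{j+1}\rangle\langle\omega_j|$. With $x_j=j/(M+1)$, put

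$$H=\sum_{j=1}^MP_j\otimes\big(a(x_j)I-b(x_j)G\big)-\sum_{j=1}^{M-1}b(x_j)\,V_j\otimes\Pi_{j\bmod2}.$$

The configurations $\omega_jz$, with $z\in X$, form a sector of dimension $d=M|X|$. The second sum joins the $M$ copies of the path end to end, traversed alternately forwards and backwards. As $b(x_j)>0$, the matrix $A$ is irreducible and tridiagonal.

An index $i$ in copy $j$ satisfies $|i/d-x_j|\le1/M$. The function $a$ is Lipschitz and $b$ is $\frac12$-Hölder. Comparing the three diagonals with (2.1) gives $\|A-C_d\|=O(M^{-1/2})$. By GLT 1–3, the claims about the symbol follow whenever $M\to\infty$.

For (a), take $\rho=M=r=\alpha_{k-5}(N)$, which tends to infinity and is $O(\log N)$. Use Theorem 2(a) with $k'=k-1$, and let $\omega_j$ have its only $1$ in position $j$. Then $P_j$ needs one spin and $V_j$ two. So $H$ is $k$-body and $d\ge2^{N-3r-6}$.

For (b), take

$$\rho=s=\min\big\{\lfloor(k_N-\alpha(N)-7)/2\rfloor,\ \lfloor N/4\rfloor\big\}\to\infty,$$

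and use all $M=2^\rho$ words together with Theorem 2(b). The terms involve at most $\alpha(N)+2s+7\le k_N$ spins, and $d\ge(1-2^{-s})2^N$. ∎

## 4 Restrictions on the size of a sector

### 4.1 Splitting into bounded blocks

The lower bounds come from the following theorem. Its bound on the block size depends neither on $N$ nor on the size of the couplings.

**Theorem 4.** *Consider a $w$-sparse sector of dimension $d$ of a $k$-body Hamiltonian on $N$ spins, and an integer $r\ge\max\{k,w+1,r_0\}$. Let $s=0$, or let $s$ be an integer with $1\le s\le k$ and $d\ge(1-2^{-s-2})2^N$. Then fewer than $2^N/r$ indices belong to blocks of size greater than $F_{k-s+5}(r)$.*

*Proof.* Suppose that at least $2^N/r$ indices do. We will extract a long chain of polynomials of degree at most $k$, and then show that no such chain can be that long.

Put $r_1=F_3(r)$ and $r_{i+1}=F_3(r_i)$. Let $n\ge1$ be the least integer with

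$$r_{n+2}>F_{k-s+4}(r_1). \tag{4.1}$$

By (2.4), for $1\le i\le n$,

$$2^{r_i^3}\le r_{i+1}\le F_{k-s+4}(F_3(r))\le F_{k-s+5}(r). \tag{4.2}$$

**(i) Few spins move at a typical index.** A *move from* $\Omega_j$ is a transition $z\to z\oplus S$ with $z\in\Omega_j$, $S\ne\emptyset$ and $c_S(z)\ne0$. Let $I_j$ be the union of these sets $S$.

Since there is no cancellation, all such moves end in $\Omega_j^+=\Omega_j\cup\bigcup_{i:A_{ij}\ne0}\Omega_i$. Take a spanning forest of the graph that they form on $\Omega_j^+$. The set $S$ of any move is the symmetric difference of the sets along a path in this forest. Hence $|I_j|\le k|\Omega_j^+|$. As $A$ is Hermitian and the supports are disjoint,

$$\sum_j|I_j|\le k(w+1)2^N\le r^22^N. \tag{4.3}$$

For a set $J$ of spins, write $E(J)=\{j:I_j\cap J\ne\emptyset\}$.

**(ii) Large blocks need many spins.** Let $i\ne j$, $A_{ji}\ne0$ and $z\in\Omega_j$. Then $(Hv_i)(z)=A_{ji}v_j(z)\ne0$. Since $H$ is Hermitian, some move leads from $z$ into $\Omega_i$. Thus every path of indices lifts to a path of configurations, from any starting point in the first support.

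Fix a set $T$ of spins. In a connected set of indices outside $E(T^c)$, such lifts flip only spins of $T$. All its supports therefore meet a single subcube with $2^{|T|}$ points, so the set has at most $2^{|T|}$ elements.

Delete $E(T^c)$ from a block of size greater than $2^{|T|}$. Each remaining component is adjacent to a deleted index, and each deleted index has at most $w$ neighbours. Consequently,

$$\#\{\text{indices in blocks of size}>2^{|T|}\}\le(1+w2^{|T|})\,|E(T^c)|\le r2^{|T|}\,|E(T^c)|. \tag{4.4}$$

**(iii) A chain of polynomials.** For $1\le i\le n$, let $T_i$ be the set of spins $p$ with $|E(\{p\})|>2^N/r_i$. By (4.3), $|T_i|\le r_i^3$. Our assumption, together with (4.2) and (4.4), gives

$$|E(T_i^c)|\ge\frac{2^N}{r^22^{r_i^3}}\ge\delta_i2^N,\qquad\delta_i:=2^{-r_i^4}.$$

Choose a minimal $J_i\subset T_i^c$ with $|E(J_i)|\ge\delta_i2^N$, and put $E_i=E(J_i)$. Each spin of $J_i$ contributes at most $2^N/r_i$ indices, so minimality gives $|E_i|\le2\cdot2^N/r_i$. Since $r_{i+1}\ge2r_i$,

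$$\sum_{l=i}^n|E_l|\le4\cdot2^N/r_i. \tag{4.5}$$

Let $f_i$ be a generic real linear combination of the real and imaginary parts of those $c_S$ with $S\cap J_i\ne\emptyset$. On the cube, it vanishes exactly at their common zeros. It has degree at most $k$, and it vanishes identically on $\Omega_j$ if and only if $j\notin E_i$. Define

$$Y_i=\{z:\ f_i(z)\ne0,\ f_{i+1}(z)=\dots=f_n(z)=0\}.$$

This set meets $\Omega_j$ for every $j\in E_i\setminus\bigcup_{l>i}E_l$. By (4.5) and (2.4),

$$\mu(Y_i)\ge\delta_i-4/r_{i+1}\ge\delta_i/2\ge2^{-r_i^5}. \tag{4.6}$$

**(iv) High density lowers the degree.** We claim that there is a set $W$ of at most $2^{r^7}$ spins such that every monomial of every $f_i$ has at most $k-s$ variables outside $W$. If $s=0$, take $W=\emptyset$.

Otherwise, let $g$ be a generic linear combination of the $f_i$, containing all their monomials. It vanishes on $\Omega_j$ for all $j\notin\bigcup_iE_i$. By (4.5),

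$$\mu(g\ne0)\le2^{-s-2}+4/r_1<2^{-s-1}. \tag{4.7}$$

Start with $W_0=\emptyset$. Suppose that $t<s$ and that every monomial of $g$ has at most $k-t$ variables outside $W_t$. Write

$$g=\sum_{U\cap W_t=\emptyset}g_U\prod_{p\in U}z_p,$$

where $g_U$ depends only on the spins in $W_t$. Choose a maximal family of pairwise disjoint sets $U$ with $|U|=k-t$ and $g_U\not\equiv0$, and let $\nu$ be its size.

Each of these $g_U$ has degree at most $t$. It is therefore nonzero with probability at least $2^{-t}$ when the spins of $W_t$ are fixed at random. It follows that, with probability at least $2^{-t-1}$, at least $2^{-t-1}\nu$ of them are nonzero.

If $2^{-t-1}\nu>R(k,1/2)$, then (2.3) shows that each such restriction of $g$ is nonzero on more than half of its subcube. This gives $\mu(g\ne0)\ge2^{-t-2}\ge2^{-s-1}$, contrary to (4.7). So $\nu\le2^kR(k,1/2)$.

Add the chosen sets to $W_t$ to obtain $W_{t+1}$. By maximality, every monomial has at most $k-t-1$ variables outside $W_{t+1}$. The set $W=W_s$ has at most $k^22^kR(k,1/2)\le2^{r^7}$ elements, as claimed.

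**(v) Refining a partition of the cube.** We perform $n$ steps. Before step $i$ we have a partition of the cube into at most $r_i$ subcubes, each with a label in $\{-1,0,\dots,k-s\}$. On a subcube with label $t$, all of $f_i,\dots,f_n$ have degree at most $t$. The label $-1$ means that they vanish identically there.

Initially we fix the spins of $W$ in all possible ways and give every subcube the label $k-s$. By (2.4), there are at most $r_1$ subcubes.

At step $i$, use (4.6) to choose a subcube $Q$ in which $Y_i$ has relative measure at least $2^{-r_i^5}$. Call its label $t$ the *type* of the step. Since $f_i\ne0$ on $Y_i$, we have $t\ge0$.

- If $t=0$, the later polynomials are constant on $Q$ and vanish on $Y_i\cap Q$. We relabel $Q$ with $-1$.
- If $t\ge1$, take a maximal disjoint family of monomials of degree $t$ occurring in $f_{i+1}|_Q,\dots,f_n|_Q$. By (2.3) and (2.4), they involve at most $kR(k,2^{-r_i^5})\le2^{r_i^7}$ spins. Fixing these spins lowers all the degrees to at most $t-1$. We split $Q$ accordingly and label the pieces $t-1$.

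By (2.4), the new partition has at most $r_{i+1}$ subcubes.

**(vi) Counting the steps.** We prove by induction on $t\ge0$ that, for $1\le i\le j\le n+1$,

$$\text{if steps }i,\dots,j-1\text{ all have type}<t,\text{ then }r_{j+1}\le F_{t+3}(r_i). \tag{4.8}$$

For $t=0$ the range of steps is empty, so $j=i$ and (4.8) is the definition of $r_{i+1}$.

Now suppose that all types in the range are at most $t$. None of these steps creates a subcube with label $t$, and each step of type $t$ removes one. So there are at most $r_i$ steps of type $t$. They cut the range into at most $r_i+1$ possibly empty ranges with types below $t$. Applying (4.8) to these in succession gives

$$r_{j+1}\le F_{t+3}^{\,r_i+1}(r_i)=F_{t+4}(r_i),$$

which completes the induction.

Taking $i=1$, $j=n+1$ and $t=k-s+1$ in (4.8) contradicts (4.1). ∎

### 4.2 The thresholds

**Theorem 5.** *Fix $w\ge2$. For irreducible $w$-sparse sectors of dimension $d$ of $k$-body Hamiltonians on $N$ spins, the following hold.*

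*(a) For fixed $k$ and all large $N$, we have $d<2^{N-\alpha_{k+6}(N)+1}$.*

*(b) For fixed $c>0$ and all large $N$, the inequality $d\ge c2^N$ forces $k\ge\alpha(N)-5$.*

*(c) For a fixed integer $s\ge2$ and all large $N$, the least $k$ allowing $d\ge(1-2^{-s})2^N$ satisfies*

$$\alpha(N)+s-8\le k\le\alpha(N)+s+7.$$

*(d) There are $k_N$-body Hamiltonians with such sectors, having $d_N/2^N\to1$ and GLT symbol $\kappa^{\rm CW}$, if and only if $k_N-\alpha(N)\to\infty$.*

*Proof.* (a) Put $\rho=\alpha_{k+6}(N)-1$. Then $\rho\to\infty$ and $2\rho<F_{k+6}(\rho)<N$. Suppose $d\ge2^{N-\rho}$. Since there is only one block, Theorem 4 with $r=2^\rho$ and $s=0$ gives

$$2^{N/2}\le d\le F_{k+5}(2^\rho)\le F_{k+6}(\rho)<N,$$

which is false for large $N$.

(b) By (a), $k$ must tend to infinity with $N$, so we may assume $k\ge\max\{w+1,r_0,1/c\}$. Theorem 4 with $r=k$ and $s=0$ gives $N\le d\le F_{k+5}(k)$. Hence $\alpha(N)\le k+5$.

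(c) The upper bound is Theorem 2(b). For the lower bound we may again assume $k\ge\max\{2s,w+1,r_0\}$. Apply Theorem 4 with $r=k$ and with $s-2$ in place of $s$. Writing $t=k-s+7$, we get $N\le d\le F_t(k)$. Since $k\le2t\le F_t(t+1)$, it follows that $N\le F_{t+1}(t+1)$. Thus $\alpha(N)\le k-s+8$.

(d) Sufficiency is Theorem 3(b). Necessity follows from (c), applied for every $s$. ∎

**Remark 2.** At density exactly one, the required $k$ jumps to at least $\log_2(N/w)$. Indeed, the supports are then single configurations. Each nonzero $c_S$ with $S\ne\emptyset$ contributes at least $2^{N-k}$ off-diagonal entries, so there are at most $w2^k$ such sets $S$. By irreducibility they generate $\mathbb Z_2^N$, so $N\le w2^k$. ∎

### 4.3 Frequency-dependent symbols

For fixed $k$, the symbol alone rules out sparse sectors of positive density. Irreducibility is not needed.

**Theorem 6.** *Fix $k$ and $w$. Let $A_N$, of size $d_N\to\infty$, be the matrices of $w$-sparse sectors of $k$-body Hamiltonians on $N$ spins, with any normalization and any ordering of the basis. Suppose $\{A_N\}_N\sim_{\rm GLT}\kappa$, where $\kappa$ is not almost everywhere equal to a function of $x$ alone. Then $d_N/2^N\to0$.*

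*Proof.* The matrices $G_N=\arctan A_N$ are uniformly bounded, and their entries vanish between different blocks of $A_N$. By GLT 6, their symbol is $g=\arctan\kappa$. There are an integer $p\ne0$ and $\gamma>0$ such that the $p$-th Fourier coefficient of $g(x,\cdot)$ exceeds $2\gamma$ in modulus on a set of $x$ of measure at least $2\gamma$.

Fix an integer $L$ and $\eta>0$. Choose a finite sum $\phi=\sum_la_l(x)e^{\mathrm il\theta}$, with continuous coefficients, within $\eta$ of $g$ in the normalized $L^2$ norm. Put $\Phi_N=\sum_lD_{d_N}(a_l)T_{d_N}(e^{\mathrm il\theta})$. By GLT 1–3 and uniform boundedness, the Frobenius norms satisfy

$$\limsup_N d_N^{-1}\|G_N-\Phi_N\|_F^2\le\eta^2. \tag{4.9}$$

By Chebyshev's inequality, the open set $U=\{x\in(0,1):|a_p(x)|>\gamma\}$ has measure $|U|\ge2\gamma-\eta^2/\gamma^2$. At least $(|U|-o(1))d_N$ indices $i$ satisfy $(i-lp)/d_N\in U$ for all $0\le l\le L$.

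We have $(\Phi_N)_{i,i-p}=a_p(i/d_N)$. By (4.9), at most $(\eta^2/\gamma^2+o(1))d_N$ entries $(G_N)_{i,i-p}$ with $i/d_N\in U$ vanish. Hence $i,i-p,\dots,i-Lp$ lie in one block of $A_N$ for at least

$$\big(2\gamma-(L+1)\eta^2/\gamma^2-o(1)\big)d_N$$

values of $i$. Taking $\eta$ small, we find that for large $N$ at least $\gamma d_N$ indices lie in blocks of size greater than $L$.

With $L=F_{k+5}(r)$, Theorem 4 gives $\limsup_Nd_N/2^N\le1/(\gamma r)$. Since $\gamma$ does not depend on $r$, the result follows on letting $r\to\infty$. ∎

## 5 Numerical illustration

The list $\mathcal C_2(4)$ is

$$1000,\qquad0100\,1,\qquad0010\,10,\qquad0010\,010,\qquad0001\,0000.$$

In general, step (iii) in the proof of Theorem 2 gives a $(q+3)$-body Toeplitz sector of dimension $2^{N-m+1}-1$ for every $m<N<h_q(m)$. The table reports the largest admissible $N$, obtained from the recursion (3.1).

| $m$ | Dimension | $k=4$ | $k=5$ | $k=6$ |
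|---|---|---|---|---|
| 5 | $2^{N-4}-1$ | 9 | 13 | 14 |
| 6 | $2^{N-5}-1$ | 11 | 22 | 144 |
| 7 | $2^{N-6}-1$ | 13 | 39 | $2^{136}+146$ |

Six-body interactions thus produce an exact tridiagonal Toeplitz matrix on about $1/64$ of the space for all $8\le N\le2^{136}$. By Theorem 5(a), no fixed number of bodies can maintain this fraction for every $N$.

## 6 Conclusions

The irreducible tridiagonal GLT structure found in [13] in dimension $N+1$ can be realized in dimension $2^N$ divided by an extremely slowly growing factor, with a fixed number of bodies. That factor must tend to infinity. A fixed fraction of the space, strictly between zero and one, costs $\alpha(N)+O(1)$ bodies. The obstruction covers every model with bounded $k$, including the Ising and Heisenberg models proposed for study in [13].

Several questions remain open. Our lower bounds use exact sparsity and the absence of cancellation, and we do not know whether Theorem 6 survives without them. The Hamiltonians of Section 3 are uniformly bounded on the sector, but we do not bound them uniformly on the whole space. Such a bound, or geometric locality, may change the thresholds. Finally, Theorems 3(a) and 5(a) locate the level of the hierarchy only up to an additive constant. The exact answer for $k=2$, the case of the Curie–Weiss model itself, would be of particular interest.
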